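\documentclass[letterpaper,12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{theosec}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RB}{REV_{\mathrm{Bayesian}}}

\begin{document}

\title{\Large An Online $n$-to-$1$ Bidder Reduction\\ for Multi-item Auctions and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao's \emph{Best-Guess} reduction splits a $k$-item auction with $n$ additive bidders into $n$ one-bidder auctions, but it needs all the bids before it can serve anyone. We determine how much revenue is lost when each bidder must be served on arrival. The bidders are assumed to be independent, while each bidder's values for the different items may be arbitrarily correlated. Let $m=\min\{n,k\}$ tend to infinity. First, for online mechanisms that are dominant-strategy incentive compatible (in expectation over their lotteries), the worst-case loss is a factor of $(1+o(1))\log^* m$. Second, for mechanisms that post to each bidder a menu of lotteries over the unsold items, it is a factor of $(1+o(1))\ln\ln m$. The upper bounds hold against the optimal Bayesian revenue, and are based on an online version of Best-Guess. The lower bounds hold for identically distributed bidders, and against the revenue of Best-Guess itself. It follows that, for online auctions in this setting, the worst-case ratio of Bayesian to dominant-strategy revenue is $\Theta(\log^* m)$.
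\end{abstract}

\section{Introduction}

A seller has $k$ items and faces $n$ bidders with additive valuations. The valuations of different bidders are drawn independently from known distributions, and the seller looks for a truthful mechanism with large expected revenue. A natural plan is to reduce this task to $n$ problems with one bidder each.

Yao \cite{Yao} gave such a reduction, called \emph{Best-Guess}, which extends Ronen's lookahead auction \cite{Ronen} to many items. Each bidder faces an optimal one-bidder mechanism, subject to the rule that he can receive only items on which he outbids everyone else. When the items are independent, the better of Best-Guess and the second-price auction earns a constant fraction of the optimal revenue. The $n$ one-bidder auctions cannot be run one after another, however, since the first bidder's thresholds depend on the last bidder's bids. Is this an artifact of the construction? Can the seller set thresholds from the earlier bids alone, or use some other rule that serves each bidder on arrival, and still keep dominant strategies and a constant fraction of the revenue?

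If all $nk$ values are independent, a constant fraction is known to be achievable online \cite{CM,CZ}. The proofs use the fact that simple prices are then approximately optimal for one bidder. If a bidder's values are correlated across items, the one-bidder problem has no simple approximate solution \cite{BCKW,HN19}. A reduction then has to accommodate arbitrary one-bidder mechanisms, and this is the case we study.

We show that no constant is possible, and we find the loss up to a factor $1+o(1)$. Let $m=\min\{n,k\}$. First, the worst-case ratio of the optimal revenue to the best online dominant-strategy revenue is $(1+o(1))\log^* m$. The upper bound uses a mechanism that we call \emph{Online Best-Guess}, in which a bidder's thresholds are the highest earlier bids, rounded up to a very coarse scale. Second, suppose the seller must be truthful even toward a bidder who knows which items are left, as happens when she posts a menu on the unsold items. Then the ratio is $(1+o(1))\ln\ln m$. In both lower bounds the larger revenue is earned by Best-Guess, so its access to the later bids is essential.

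\emph{Related Work:} The closest earlier reduction is that of Alaei \cite{Alaei}. His Bayesian mechanism loses a factor of $2$ and can be run online; see Bhawalkar et al.\ \cite{BMMP} for extensions. His sequential dominant-strategy mechanism needs a cross-monotonicity assumption on the one-bidder revenue. Our lower bounds show that some such assumption is necessary for a constant factor, even with additive bidders. Sequential posted prices for independent items were studied in \cite{CHMS,CM,CZ}. For correlated items, Chawla et al.\ \cite{CRTT,CCDHKR} obtain factors $O(\log k)$ for gross substitutes bidders and $O(\log^2 k)$ for subadditive bidders by sequential item pricing. Their benchmark is the \emph{buy-many} revenue, which can be arbitrarily smaller than the optimal revenue. Against the unrestricted optimum in our setting, we know of no earlier super-constant lower bound, and of no upper bound for online dominant-strategy mechanisms other than the trivial factor $n$. Correlation between \emph{bidders} is a different obstacle, which defeats sequential pricing already for single-parameter values \cite{ABFKL}. The tools that we borrow are credited where they are used.

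\section{Preliminaries}

\subsection{Basic Concepts}

Throughout, $\F=\F_1\times\cdots\times\F_n$, where $\F_i$ is an arbitrary distribution on $[0,\infty)^k$ and $X_i=(X_i^1,\dots,X_i^k)\sim\F_i$ is the valuation of bidder $i$. For vectors $y,z$ we write $yz$ for the inner product, $y\wedge z$ for the coordinatewise minimum, $z^+$ for the positive part, and $\|z\|$ for the sum of the coordinates. Let $T_0=1$ and $T_{\ell+1}=2^{T_\ell}$, and let $\log^* m$ be the least $\ell$ with $T_\ell\geq m$.

We use the model of \cite{Yao}. On bids $x=(x_1,\dots,x_n)$, a \emph{mechanism} gives item $j$ to bidder $i$ with probability $q_i^j(x)$, where $\sum_i q_i^j(x)\leq 1$, and charges him $s_i(x)$. If his valuation is $z$, his utility is $zq_i(x)-s_i(x)$. The mechanism is \emph{DSIR-DSIC} if, whatever the others bid, the truthful bid maximizes a bidder's utility and makes it nonnegative. It is \emph{BIR-BIC} if this holds in expectation over the truthful bids of the others. The suprema of the expected revenue over these two classes are $REV(\F)$ and $\RB(\F)$. All mechanisms are assumed measurable, with well-defined expected payments.

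For one bidder both notions are called \emph{IR-IC}. Call an IR-IC mechanism $(q,s)$ \emph{normalized} if $s(0)=0$; then $s\geq 0$, by IC for the valuation $0$. Replacing $s$ by $s-s(0)$ normalizes any IR-IC mechanism and lowers no payment. To \emph{add an entry fee} $f\geq 0$ means to serve the bidder only if his utility exceeds $f$, and in that case to charge him $f$ more. This preserves IR-IC.

\begin{defi}
A mechanism is \textbf{online} if $q_i(x)$ and $s_i(x)$ depend only on $x_1,\dots,x_i$. Let $ONREV(\F)$ be the supremum of the revenue over all online DSIR-DSIC mechanisms.
\end{defi}

An online mechanism can deliver the items on arrival. The seller draws a secret uniform number in $[0,1]$ for each item $j$, and gives the item to the first bidder $i$ for whom $\sum_{i'\leq i}q_{i'}^j$ exceeds it. The next definition does without such secrecy.

\begin{defi}
In a \textbf{posted-menu} mechanism the bidders arrive in the order $1,\dots,n$. For each bidder the seller chooses, depending on all that has happened so far, an IR-IC one-bidder mechanism that allocates only unsold items. The bidder bids and pays, and his lottery is drawn before the next bidder arrives. Let $PREV(\F)$ be the supremum of the revenue over such mechanisms.
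\end{defi}

Every deterministic online DSIR-DSIC mechanism is of this kind. Averaging a posted-menu mechanism over its coins gives an online DSIR-DSIC mechanism. Hence
\[PREV(\F)\leq ONREV(\F)\leq REV(\F)\leq \RB(\F).\]

\subsection{$\beta$-Exclusive Mechanisms and Discounting}

Let $\beta\in[0,\infty]^k$. Following \cite{Yao}, a one-bidder mechanism is \emph{$\beta$-exclusive} if $q^j(z)=0$ whenever $z^j\leq\beta^j$. Let $REV^X(\cL,\beta)$ be the supremum of the revenue of $\beta$-exclusive IR-IC mechanisms on the distribution $\cL$. Let $B(x_{-i})$ be the coordinatewise maximum of the bids other than $x_i$. Best-Guess offers bidder $i$ an optimal $B(x_{-i})$-exclusive mechanism. It is DSIR-DSIC, and its revenue is
\[BGR(\F)=\sum_{i=1}^n E\big(REV^X(\F_i,B(X_{-i}))\big)\leq REV(\F).\]

We obtain exclusive mechanisms by discounting all prices and then applying the shift of \cite[Definition 7.1]{Yao}.

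\begin{defi}
Let $M=(q,s)$ be a normalized IR-IC mechanism and $0<\lambda<1$. The mechanism $M[\beta,\lambda]=(q',s')$ acts on a bid $z$ as follows. Put $y=(z-\beta)^+/\lambda$. Let $q'^j(z)=q^j(y)$ if $z^j>\beta^j$ and $q'^j(z)=0$ otherwise, and let $s'(z)=\lambda s(y)+\sum_{j:\,z^j>\beta^j}\beta^jq^j(y)$.
\end{defi}

Discounting is a standard device, attributed to Nisan in \cite{BBHM} and used also in \cite{Yao}. The inequality below comes from the computation in Hart and Nisan \cite[Lemma 1]{HN25}.

\begin{lemm}\label{l:discount}
$M[\beta,\lambda]$ is IR-IC and $\beta$-exclusive. For all $z$ we have $s'(z)\geq 0$ and
\[s(z)\leq \frac{s'(z)}{\lambda}+\frac{(z\wedge\beta)\,q(z)}{1-\lambda}.\]
\end{lemm}
\noindent\textbf{Proof.} Suppose a bidder with valuation $z$ bids $\tilde z$, and let $\tilde y=(\tilde z-\beta)^+/\lambda$. His utility is
\[\sum_{j:\,\tilde z^j>\beta^j}(z^j-\beta^j)q^j(\tilde y)-\lambda s(\tilde y)\leq\lambda\big(yq(\tilde y)-s(\tilde y)\big)\leq\lambda\big(yq(y)-s(y)\big),\]
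with equality throughout when $\tilde z=z$. The right side is nonnegative, so the mechanism is IR-IC. It is $\beta$-exclusive by definition, and $s'(z)\geq\lambda s(y)\geq0$. By IC for $M$,
\[z\big(q(z)-q(y)\big)\geq s(z)-s(y)\geq y\big(q(z)-q(y)\big).\]
As $z-\lambda y=z\wedge\beta$, this gives $(1-\lambda)(s(z)-s(y))\leq(z\wedge\beta)(q(z)-q(y))\leq(z\wedge\beta)q(z)$. \qed

\section{Main Results}

Let $m=\min\{n,k\}\geq3$. Each $o(1)$ in the statements below is a function of $m$ alone that tends to $0$ as $m\to\infty$.

\begin{theo}\label{t:online} \emph{[Online mechanisms]}\\
(a) For any $\F=\F_1\times\cdots\times\F_n$,
\[\RB(\F)\leq\Big(8+\big(\sqrt{\log^* m}+\sqrt5\,\big)^2\Big)\,ONREV(\F).\]
(b) For every $n$ and $k$ there is a finitely supported $\F$ with independent, identically distributed bidders such that $ONREV(\F)>0$ and
\[BGR(\F)\geq(1-o(1))\log^* m\cdot ONREV(\F).\]
\end{theo}

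\begin{theo}\label{t:posted} \emph{[Posted menus]}\\
(a) For any $\F=\F_1\times\cdots\times\F_n$,
\[\RB(\F)\leq\Big(8+\big(1+\sqrt{\ln\ln m+11}\,\big)^2\Big)\,PREV(\F).\]
(b) For every $n$ and $k$ there is a finitely supported $\F$ with independent, identically distributed bidders such that $PREV(\F)>0$ and
\[BGR(\F)\geq(1-o(1))\ln\ln m\cdot PREV(\F).\]
\end{theo}

The two worst-case ratios are thus $(1+o(1))\log^* m$ and $(1+o(1))\ln\ln m$, whether the benchmark is $BGR$, $REV$ or $\RB$. As the bidders in parts (b) are identically distributed, fixing a different order of arrival would not help the seller.

Parts (a) both rest on the following reduction. Let
\[r^j=\sup_{t\geq0}\ t\,\Pr\{\max_iX_i^j>t\}\]
be the revenue of the best anonymous price for item $j$. Posting such prices shows that $\sum_jr^j\leq PREV(\F)$, so we may assume that each $r^j$ is finite.

\vskip 8pt
\fbox{\begin{minipage}{0.85\textwidth}
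\noindent\textbf{\emph{Online Best-Guess (OBG)}} with steps $1\leq a_1<\cdots<a_L$
\vskip 6pt
\noindent When bidder $i$ arrives, let $\beta_i^j$ be the least element of $\{a_1r^j,\dots,a_Lr^j,\infty\}$ that is at least as large as every earlier bid on item $j$. The seller takes an optimal $\beta_i$-exclusive mechanism for $\F_i$, divides its allocations and payments by $L$, and offers it to bidder $i$.
\end{minipage}}
\vskip 8pt

A bid above the current threshold raises that threshold by at least one step. So at most $L$ bidders get a positive share of any item, and each share is at most $1/L$. Hence OBG is a valid online DSIR-DSIC mechanism. For $L=1$ it is a posted-menu mechanism, because a sold item has threshold $\infty$. Its revenue\footnote{If an optimal exclusive mechanism does not exist, we use nearly optimal ones and take the supremum.} is
\[OBG(\F)=\frac1L\sum_{i=1}^nE\big(REV^X(\F_i,\beta_i)\big).\]

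\begin{theo}\label{t:obg}
For any $\F=\F_1\times\cdots\times\F_n$, any steps $a_1,\dots,a_L$ and any $0<\lambda<1$,
\[\RB(\F)\leq\frac L\lambda\,OBG(\F)+\Big(8+\frac{\Gamma}{1-\lambda}\Big)PREV(\F),\]
where
\[\Gamma=1+\ln a_1+\sum_{\ell=1}^{L-1}\frac{\ln a_{\ell+1}}{a_\ell}+\frac{6+4\ln m}{a_L}.\]
\end{theo}

Yao used his reduction to show that, when all $nk$ values are independent, neither Bayesian implementation nor randomization gains more than a constant factor. Online and with correlated items, both gains are unbounded.

\vskip 6pt
\noindent\textbf{Corollary.} \emph{Over independent bidders, the worst-case ratio of the best online BIR-BIC revenue to $ONREV$ is $\Theta(\log^* m)$. The worst-case ratio of $ONREV$ to $PREV$ is at least $(1-o(1))\ln\ln m/\log^* m$.}
\vskip 6pt

The first claim follows from Theorem \ref{t:online} and Alaei's result \cite{Alaei} that online BIR-BIC mechanisms earn half of $\RB$; we recall the argument in the Appendix. The second follows from Theorems \ref{t:online}(a) and \ref{t:posted}(b).

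Section 4 proves Theorem \ref{t:obg} and the two upper bounds. Sections 5--7 prove the lower bounds.

\section{Theorem 3: Revenue of Online Best-Guess}

Write $P=PREV(\F)$. If $P=\infty$ there is nothing to prove, and if $P=0$ all values vanish almost surely. So let $0<P<\infty$.

Fix a BIR-BIC mechanism $(q,s)$. Averaging over the other bidders gives an IR-IC mechanism $M_i=(\bar q_i,\bar s_i)$ for bidder $i$, which we normalize. It suffices to bound $\sum_iE(\bar s_i(X_i))$.

\subsection{Large and Small Valuations}

We first separate the rare high valuations from the rest, in the spirit of the core-tail decomposition of Li and Yao \cite{LY}. Let $\tau=2P$. Call a valuation $z$ \emph{large} if $\|z\|>\tau$, and \emph{small} otherwise. Posting the grand bundle at price $\tau$ earns at most $P$, so some bidder is large with probability at most $1/2$. By independence,
\begin{equation}\label{e:few}
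\sum_i\Pr\{X_i\text{ is large}\}\leq-\ln\prod_i\Pr\{X_i\text{ is small}\}\leq\ln2<1.
\end{equation}

\begin{lemm}\label{l:large}
$\sum_iE\big(\bar s_i(X_i)\,\mathcal I_{X_i\text{ \rm large}}\big)\leq8P$.
\end{lemm}
\noindent\textbf{Proof.} In $M_i[0,\frac12]$ a valuation $z$ pays at least $\bar s_i(z)/2$, by Lemma \ref{l:discount}. Its utility is at most $\|z\|$, and equals
\[\tfrac12\big(2z\bar q_i(2z)-\bar s_i(2z)\big)\geq z\bar q_i(z)-\tfrac12\bar s_i(z)\geq\tfrac12\bar s_i(z).\]
Add the entry fee $\tau$. Then only large valuations enter, and every $z$ with $\bar s_i(z)>2\tau$ enters. Offer these mechanisms in turn until some bidder enters. Bidder $i$ gets his offer with probability at least $1/2$, independently of $X_i$. Therefore
\[\frac14\sum_iE\big(\bar s_i(X_i)\,\mathcal I_{\bar s_i(X_i)>2\tau}\big)\leq P.\]
By Eq.~\ref{e:few}, the large valuations with $\bar s_i(z)\leq2\tau$ contribute at most $2\tau=4P$. \qed

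\vskip 6pt
Let $\hat X_i=X_i$ if $X_i$ is small and $\hat X_i=0$ otherwise. Put
\[H_j(t)=\Pr\{\max_i\hat X_i^j>t\},\qquad W=\sum_jE(\max_i\hat X_i^j)=\sum_j\int_0^\infty H_j(t)\ud t.\]
Note that $H_j(t)\leq\min\{1,r^j/t\}$, and that $H_j(t)=0$ for $t\geq\tau$.

\begin{lemm}\label{l:small}
$W\leq(6+4\ln m)P$.
\end{lemm}
\noindent\textbf{Proof.} Splitting each integral at $\tau/k$ gives $W\leq\tau+\ln k\sum_jr^j\leq(2+\ln k)P$. It remains to show $W\leq(6+4\ln n)P$.

Let $Y_i=\sum_j(X_i^j-4r^j)^+$ and $b_i=\sup_t t\Pr\{Y_i>t\}$. Given $t_1,\dots,t_n\geq0$, offer bidder $i$ each unsold item $j$ at price $4r^j$, with entry fee $t_i/2$; he takes an item only if his value exceeds its price. (Such tariffs are used in \cite{Yao,CM,CZ}.) Each item is sold before he arrives with probability at most $1/4$, independently of $X_i$. Fix $X_i$ with $Y_i>t_i$. By Markov's inequality, with probability at least $1/2$ the unsold items account for at least half of $Y_i$, and then he pays the fee. Hence $\sum_i\frac{t_i}4\Pr\{Y_i>t_i\}\leq P$, and so $\sum_ib_i\leq4P$. Splitting integrals at $\tau/n$, we get
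\[W\leq4\sum_jr^j+\sum_iE(\min\{Y_i,\tau\})\leq4P+\tau+\ln n\sum_ib_i\leq(6+4\ln n)P.\]
This proves the lemma. \qed

\subsection{The Cost of the Thresholds}

Apply Lemma \ref{l:discount} to $M_i[\beta_i,\lambda]$ on the small valuations. Since $\beta_i$ is independent of $X_i$, and payments are nonnegative,
\begin{equation}\label{e:smallrev}
\sum_iE\big(\bar s_i(X_i)\,\mathcal I_{X_i\text{ small}}\big)\leq\frac L\lambda\,OBG(\F)+\frac1{1-\lambda}\sum_jC_j,
\end{equation}
where $C_j=\sum_iE\big(\min\{\hat X_i^j,\beta_i^j\}\,\bar q_i^j(X_i)\big)$.

If $r^j=0$ then $C_j=0$, so suppose $r^j>0$. Let $G_j(t)=1$ for $t<a_1r^j$, and $G_j(t)=1/a_\ell$ for $a_\ell r^j\leq t<a_{\ell+1}r^j$, where $a_{L+1}=\infty$. We have $\beta_i^j>a_\ell r^j$ only if some bid on item $j$ exceeds $a_\ell r^j$. Thus $\Pr\{\beta_i^j>t\}\leq G_j(t)$ for every $i$. By independence and the definition of $\bar q_i$,
\[C_j=\int_0^\infty\sum_i\Pr\{\beta_i^j>t\}\,E\big(q_i^j(X)\,\mathcal I_{\hat X_i^j>t}\big)\ud t\leq\int_0^\infty G_j(t)H_j(t)\ud t,\]
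where the inequality uses $\sum_iq_i^j(X)\leq1$. Bounding $H_j(t)$ by $\min\{1,r^j/t\}$ for $t<a_Lr^j$ gives
\[C_j\leq r^j\Big(1+\ln a_1+\sum_{\ell=1}^{L-1}\frac{\ln a_{\ell+1}}{a_\ell}\Big)+\frac1{a_L}\int_0^\infty H_j(t)\ud t.\]
By Lemma \ref{l:small}, $\sum_jC_j\leq\Gamma P$. Together with Eq.~\ref{e:smallrev} and Lemma \ref{l:large}, this proves Theorem \ref{t:obg}. \qed

\vskip 6pt
Let $Q$ be an upper bound on both $OBG(\F)$ and $P$. Taking $\lambda=\sqrt L/(\sqrt L+\sqrt\Gamma)$ in Theorem \ref{t:obg} yields
\[\RB(\F)\leq\big(8+(\sqrt L+\sqrt\Gamma)^2\big)Q.\]
For Theorem \ref{t:online}(a), take $Q=ONREV(\F)$, $L=\log^* m$ and $a_\ell=T_\ell^2$. Then $a_1=4$, $a_L\geq m^2$ and $(\ln a_{\ell+1})/a_\ell=(\ln4)/T_\ell$. As $\sum_{\ell\geq1}1/T_\ell\leq1$, we get $\Gamma\leq1+2\ln4+(6+4\ln m)/m^2<5$.

For Theorem \ref{t:posted}(a), take $Q=P$, $L=1$ and $a_1=\ln m$. Then $\Gamma\leq\ln\ln m+11$. This proves both upper bounds. \qed

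\section{Two Tools for the Lower Bounds}

As in the one-bidder examples of \cite{BCKW,HN19}, our valuations have many scales, and each scale is about equally profitable. The seller can earn from all scales at once only if she can tell them apart by the items a bidder asks for. We will arrange that her earlier sales destroy this ability.

For $\alpha>1$ and an integer $N$, let $ER(\alpha,N)$ be the distribution on $\{0,\dots,N-1\}$ with $\Pr\{t\geq u\}=\alpha^{-u}$ for $0\leq u<N$. Its probabilities $p_t$ satisfy
\begin{equation}\label{e:er}
(1-1/\alpha)\alpha^{-t}\leq p_t\leq\alpha^{-t},\qquad\text{and so}\qquad(1-1/\alpha)N\leq E(\alpha^t)\leq N.
\end{equation}
The first lemma is the usual summation of downward incentive constraints; see \cite{PSW} for related bounds.

\begin{lemm}\label{l:chain}
Let $v>0$, $y_0,\dots,y_{N-1}\in[0,\infty)^k$, $y_N=0$ and $z_t=v\alpha^ty_t$. Every IR-IC mechanism $(q,s)$ satisfies
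\[\sum_{t=0}^{N-1}p_t\,s(z_t)\leq v\sum_{t=0}^{N-1}(y_t-y_{t+1})\,q(z_t).\]
\end{lemm}
\noindent\textbf{Proof.} Write $q_t=q(z_t)$ and $s_t=s(z_t)$, and let $q_{-1}=0$, $s_{-1}=0$. By IC (by IR for $t=0$), $s_t-s_{t-1}\leq v\alpha^ty_t(q_t-q_{t-1})$. Multiply by $\alpha^{-t}=\sum_{u\geq t}p_u$ and sum over $t$. \qed

\vskip 6pt
The second lemma says that Best-Guess does well when the valuations overlap little.

\begin{lemm}\label{l:bg}
Let $\F=\cL^n$, and let $Z,Z'\sim\cL$ be independent. Suppose that a normalized IR-IC mechanism $M=(q,s)$ has $nE(s(Z))\geq R$, and that $n^2E\|Z\wedge Z'\|\leq\Lambda$, where $0<\Lambda<R$. Then $BGR(\F)\geq(\sqrt R-\sqrt\Lambda)^2$.
\end{lemm}
\noindent\textbf{Proof.} Offer $M[B(x_{-i}),\lambda]$ to bidder $i$. Since $\|x_i\wedge B(x_{-i})\|\leq\sum_{i'\neq i}\|x_i\wedge x_{i'}\|$, Lemma \ref{l:discount} shows that the revenue is at least $\lambda(R-\Lambda/(1-\lambda))$. Take $\lambda=1-\sqrt{\Lambda/R}$. \qed

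\vskip 6pt
In both applications $M$ is a finite menu of bundles, so the auction in this proof is deterministic.

\section{Lower Bound for Online Mechanisms}

We prove Theorem \ref{t:online}(b). The items are the leaves of a tree, and the bidders come in $L$ levels. A bidder of level $\ell$ wants a small piece below every node of depth $\ell-1$. His scale is the modular sum of the labels of these pieces, as in additive secret sharing. One exhausted node of depth $\ell-1$ therefore hides his scale, and a full sale to a bidder of any lower level exhausts such a node.

\subsection{The Distribution}

Let $L\geq3$, $K=L^2$ and $w_0=1$. For $\ell\geq1$ define
\[N_\ell=Kw_{\ell-1},\quad\nu_\ell=K^{N_\ell},\quad d_\ell=N_\ell^2\nu_\ell,\quad w_\ell=w_{\ell-1}d_\ell,\quad v_\ell=\frac1{N_\ell\nu_\ell}.\]
Take the tree of depth $L$ in which each node of depth $\ell-1$ has $d_\ell$ children, so that there are $w_\ell$ nodes of depth $\ell$. Divide the children of each node of depth $\ell-1$ into \emph{batches} of size $N_\ell$, and label the members of each batch $0,\dots,N_\ell-1$. The $w_L$ leaves are items; any further items have value $0$. For a node $a$, let $e_a$ be the vector with $\|e_a\|=1$ that is spread equally over the leaves below $a$.

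A \emph{selection} $A$ of level $\ell\in\{1,\dots,L\}$ consists of one child of every node of depth $\ell-1$. Let $t(A)$ be the sum of its labels modulo $N_\ell$, and let
\[\pi(A)=v_\ell K^{t(A)},\qquad z(A)=\pi(A)\sum_{a\in A}e_a.\]
To sample from $\cL_\ell$, draw $t\sim ER(K,N_\ell)$, draw a uniform selection $A$ of level $\ell$ with $t(A)=t$, and output $z(A)$. By Eq.~\ref{e:er},
\begin{equation}\label{e:level}
1-1/K\leq\nu_\ell\,E(\pi(A))\leq1.
\end{equation}
Each bidder independently draws from $\cL_\ell$ with probability $\nu_\ell/n$, for $\ell=1,\dots,L$, and otherwise has valuation $0$. This defines $\F$ whenever $m\geq w_L$, since $\sum_\ell\nu_\ell\leq\prod_\ell d_\ell=w_L$.

\subsection{Revenue of Best-Guess}

\begin{lemm}\label{l:treebg}
$BGR(\F)\geq\big((1-1/K)\sqrt L-1\big)^2$.
\end{lemm}
\noindent\textbf{Proof.} Let $M$ offer the empty bundle at price $0$ and, for every selection $A$, the set of leaves below the members of $A$ at price $(1-1/K)\pi(A)$. Consider the valuation $z(A)$ of level $\ell$. Its own bundle gives it utility $(w_{\ell-1}-1+1/K)\pi(A)\geq w_{\ell-1}\pi(A)/K$. Any other bundle of level $\ell$ is worth at most $(w_{\ell-1}-1)\pi(A)$. A bundle of level $\ell'\neq\ell$ is worth exactly $w_{\ell-1}\pi(A)/d_{\ell'}$, and $d_{\ell'}>K$. So each valuation buys its own bundle. By Eq.~\ref{e:level} we can take $R=(1-1/K)^2L$ in Lemma \ref{l:bg}.

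Now let $Z\sim\cL_\ell$ and $Z'\sim\cL_{\ell'}$ be independent, with $\ell\leq\ell'$. Given the scale of $Z'$ and its choices at all other nodes, its choice at a given node is uniform among $d_{\ell'}/N_{\ell'}$ children. So $\Pr\{Z'^j>0\}\leq N_{\ell'}/d_{\ell'}$ for every item $j$. Also $\nu_\ell E\|Z\|\leq w_{\ell-1}\leq w_{\ell'-1}$ by Eq.~\ref{e:level}. Hence
\[\nu_\ell\nu_{\ell'}E\|Z\wedge Z'\|\leq w_{\ell'-1}\,\nu_{\ell'}N_{\ell'}/d_{\ell'}=1/K.\]
There are $L^2=K$ ordered pairs of levels, so we can take $\Lambda=1$. \qed

\subsection{Revenue of Online Mechanisms}

\begin{lemm}\label{l:treeon}
$ONREV(\F)\leq1+2/L$.
\end{lemm}
\noindent\textbf{Proof.} Fix an online DSIR-DSIC mechanism, a bidder $i$ and the earlier bids. Let $c^j=1-\sum_{i'<i}q_{i'}^j$ be the remaining supply. Bidder $i$ faces an IR-IC mechanism $(q,s)$ with $q\leq c$. Let $\mu_\ell$ be the minimum of $e_ac$ over the nodes $a$ of depth $\ell$. As $e_a$ is the average of the vectors of the children of $a$,
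\[1\geq\mu_0\geq\mu_1\geq\cdots\geq\mu_L\geq0.\]
Let $\Delta_\ell(z)\geq0$ be the amount by which $\mu_\ell$ drops when $c$ is replaced by $c-q(z)$. For each node $a$ of depth $\ell$ we have $\mu_\ell-\Delta_\ell(z)\leq e_a(c-q(z))$, that is,
\begin{equation}\label{e:drop}
e_aq(z)\leq e_ac-\mu_\ell+\Delta_\ell(z).
\end{equation}

Fix $\ell\geq1$ and a node $b$ of depth $\ell-1$ with $e_bc=\mu_{\ell-1}$. Put two selections of level $\ell$ in the same \emph{chain} if they agree at all nodes other than $b$, and their children of $b$ lie in the same batch. A chain contains exactly one selection $A_t$ with $t(A_t)=t$, for each $0\leq t<N_\ell$. Thus $\cL_\ell$ is obtained by drawing a uniform chain and, independently, $t\sim ER(K,N_\ell)$.

In a given chain let $z_t=z(A_t)$ and $y_t=\sum_{a\in A_t}e_a$, and let $b_t$ be the child of $b$ in $A_t$. Then $y_t-y_{t+1}\leq e_{b_t}$ for $t<N_\ell-1$, and $\|y_{N_\ell-1}\|=w_{\ell-1}$. By Lemma \ref{l:chain} and Eq.~\ref{e:drop},
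\[\sum_tp_t\,s(z_t)\leq v_\ell\Big(w_{\ell-1}+\sum_t(e_{b_t}c-\mu_\ell)+\sum_t\Delta_\ell(z_t)\Big).\]
Average over the chains. All batches below $b$ occur equally often, so the first sum on the right averages to $N_\ell(\mu_{\ell-1}-\mu_\ell)$. By Eq.~\ref{e:er}, $p_t\geq1/\nu_\ell$, so the second averages to at most $\nu_\ell E_{z\sim\cL_\ell}(\Delta_\ell(z))$. As $v_\ell\nu_\ell\leq1/K$,
\[E_{z\sim\cL_\ell}(s(z))\leq\frac1{\nu_\ell}\Big(\frac1K+\mu_{\ell-1}-\mu_\ell\Big)+\frac1KE_{z\sim\cL_\ell}(\Delta_\ell(z)).\]
Multiply by $\nu_\ell/n$ and sum over $\ell$. The differences $\mu_{\ell-1}-\mu_\ell$ telescope, and $s(0)\leq0$. We obtain
\[E(s(X_i))\leq\frac1n\Big(1+\frac LK\Big)+\frac1K\sum_{\ell=1}^LE(\Delta_\ell(X_i)).\]
Now average over the earlier bids and sum over $i$. During the whole auction each $\mu_\ell$ drops by at most $1$. So the revenue is at most $1+2L/K$. \qed

\vskip 6pt
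It remains to choose $L$. We have $N_{\ell+1}=N_\ell^3K^{N_\ell}$ and $N_\ell\geq K\geq9$, which gives $N_{\ell+1}^2\leq N_\ell^{2N_\ell+6}\leq2^{N_\ell^2}$. Since $N_1^2=L^4$, it follows that $w_L\leq N_{L+1}^2\leq T_{L+\log^*(L^4)}$. For large $m$, take the largest $L$ with $L+\log^*(L^4)<\log^* m$. Then $w_L\leq m$ and $L=(1-o(1))\log^* m$. Lemmas \ref{l:treebg} and \ref{l:treeon} now give Theorem \ref{t:online}(b). \qed

\section{Lower Bound for Posted Menus}

We prove Theorem \ref{t:posted}(b). Each bidder will want a \emph{lot} of many cheap items and a \emph{key} of a few expensive ones. A hash of the key determines his value per item of the lot. The seller can give the key away and use it to price the lot, since no bidder will give up a key item to get a lower price. But once a small fraction of the items is sold, nearly every key contains some sold items, and the rest of the key says almost nothing about the hash.

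\subsection{The Distribution}

Let $D$ be a sufficiently large integer, and put
\[\alpha=1+\frac1D,\quad g=D^2,\quad\rho=\frac1{D^5\lceil e^D\rceil},\quad w=\frac{D^3}\rho,\quad N=D^3w.\]
Note that $\alpha^g\leq e^D$. For $-g\leq u\leq N$ let $\theta_u=(D+1)^{g+u}D^{N-u}$. These are integers with $\theta_u=\theta_0\alpha^u$. Each is at least $D^N$, and so exceeds any fixed polynomial in $D$, $1/\rho$, $w$ and $N$; we use this without further comment. Put
\[\kappa=\theta_N,\qquad k_0=\kappa^2,\qquad\nu=\frac{k_0}{D\theta_0N},\qquad U=\frac{\nu\theta_0N}g=\frac{k_0}{D^3}.\]
Arrange $k_0$ items in $\kappa$ rows of length $\kappa$. Any further items have value $0$ and are ignored. A \emph{key} is a set of $w$ items.

\begin{lemm}\label{l:hash}
There is a map $h$ from keys to $\{0,\dots,g-1\}$ with the following property. Let $S$ and $I$ be disjoint sets of items with $|S|\geq\rho k_0$ and $|I|\leq w-2$. Then among the keys $J$ with $J\setminus S=I$, each value of $h$ occurs with frequency between $(1-1/D)/g$ and $(1+1/D)/g$.
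\end{lemm}
\noindent\textbf{Proof.} See Note 1 in the Appendix. \qed

\vskip 6pt
For a nonempty set $A$ of items, let $\one_A$ be its indicator vector and $e_A=\one_A/|A|$. An \emph{active} bidder draws independently a scale $t\sim ER(\alpha,N)$, a uniform key $J$ and a uniform row. His lot $A$ is a uniform subset of that row of size $\theta_{t-h(J)}$, and his valuation is
\[Z=\theta_t(\one_J+e_A).\]
Thus the lot is worth $\theta_t$ in total, and $\alpha^{h(J)}$ per item. Each bidder is independently active with probability $\nu/n$, and otherwise has valuation $0$. This defines $\F$ whenever $m\geq k_0$. Let $\bar\theta=E(\theta_t)$. By Eq.~\ref{e:er},
\begin{equation}\label{e:theta}
\bar\theta\leq\theta_0N\qquad\text{and}\qquad\nu\bar\theta\geq\frac{\nu\theta_0N}{D+1}\geq(D-1)U.
\end{equation}

\subsection{Revenue of Best-Guess}

\begin{lemm}\label{l:keybg}
$BGR(\F)\geq\big(1-1/D-\sqrt{2/D}\,\big)^2(D-1)U$.
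\end{lemm}
\noindent\textbf{Proof.} For every key $J'$ and every subset $A'$ of a single row (possibly empty), let $M$ offer the bundle $J'\cup A'$ at price $(1-1/D)\alpha^{h(J')}|A'|$.

Given $t$, the $w$ items of $J$ and the lot $A$ lie in $w+1$ distinct rows with probability at least $1-\binom{w+1}2/\kappa\geq1-1/D$. We claim that the bidder then chooses $(J',A')=(J,A)$, which has price $(1-1/D)\theta_t$ and utility $(w+1/D)\theta_t$. A bundle that misses an item of $J$ is worth at most $w\theta_t$, so we need only consider bundles that contain $J$.

\noindent\textbf{Case 1.} $A'\cap J=\emptyset$. Then $J'=J$, and the unique best choice of $A'$ is $A$.

\noindent\textbf{Case 2.} $A'\cap J\neq\emptyset$. Then $A'$ contains exactly one item of $J$ and none of $A$. The other $w-1$ items of $J$ lie in $J'$, so the bundle has at most one item of $A$. It is worth at most $(w+1/|A|)\theta_t<(w+1/D)\theta_t$.

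This proves the claim, and we can take $R=(1-1/D)^2\nu\bar\theta$ in Lemma \ref{l:bg}.

Let $Z$ and $\tilde Z$ be independent active valuations, built from $(t,J,A)$ and $(\tilde t,\tilde J,\tilde A)$. The minimum of two nonnegative numbers is subadditive in each of them, so
\[\|Z\wedge\tilde Z\|\leq\theta_t\one_J\one_{\tilde J}+\theta_te_A\one_{\tilde J}+\theta_{\tilde t}\,e_{\tilde A}\one_J+\theta_te_A\one_{\tilde A}.\]
Any given item is in the key with probability $w/k_0$, and in the lot with probability $E|A|/k_0\leq\bar\theta/k_0$. By Eq.~\ref{e:theta},
\[\nu^2E\|Z\wedge\tilde Z\|\leq\nu\bar\theta\cdot\frac{\nu(w^2+2w+\bar\theta)}{k_0}\leq\nu\bar\theta\cdot\frac{2\nu\theta_0N}{k_0}=\frac2D\,\nu\bar\theta.\]
Take $\Lambda=2\nu\bar\theta/D$ and apply Eq.~\ref{e:theta} once more. \qed

\subsection{Revenue of Posted Menus}

In the next two lemmas, $(q,s)$ is a normalized IR-IC mechanism and $Z$ is an active valuation. The first bounds the payment by the number of items sold from the lot.

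\begin{lemm}\label{l:early}
For every key $J$ we have $E(s(Z)\,|\,J)\leq2\theta_0N$. Furthermore,
\[E(s(Z))\leq\theta_0w+(D+1)e^D\,E(\one_Aq(Z)).\]
\end{lemm}
\noindent\textbf{Proof.} Fix $J$. For each $t$ draw a lot $A_t$ from its distribution given $t$ and $J$. Put $y_t=\one_J+e_{A_t}$ and $z_t=\theta_ty_t$. By Lemma \ref{l:chain},
\[E(s(Z)\,|\,J)\leq\theta_0w+\theta_0\sum_tE\big(e_{A_t}q(z_t)\big).\]
Each term of the sum is at most $1$, which gives the first claim. By Eq.~\ref{e:er}, $\theta_0/|A_t|=\alpha^{h(J)-t}\leq(D+1)e^Dp_t$. Substituting this and averaging over $J$ gives the second. \qed

\begin{lemm}\label{l:late}
Suppose that the mechanism never allocates the items of a set $S$ with $|S|\geq\rho k_0$. Then $E(s(Z))\leq(1+12/D)\,\theta_0N/g$.
\end{lemm}
\noindent\textbf{Proof.} The hypergeometric variable $|J\cap S|$ has mean at least $\rho w=D^3$, and variance at most its mean. By Chebyshev's inequality, $\Pr\{|J\cap S|\leq1\}\leq4/D^3$. By Lemma \ref{l:early}, this event contributes at most $(8/D)\,\theta_0N/g$.

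Now condition on $J\setminus S=I$, where $|I|\leq w-2$. Let $f(t,\sigma)\geq0$ be the expected payment given also the scale $t$ and $h(J)=\sigma$. As $t$ and $J$ are independent, Lemma \ref{l:hash} gives
\begin{equation}\label{e:shift}
E(s(Z)\,|\,J\setminus S=I)\leq\frac{1+1/D}g\sum_{c=0}^{g-1}\sum_{t=0}^{N-1}p_t\,f\big(t,(t+c)\bmod g\big).
\end{equation}
Fix $c$ and write $\sigma_t=(t+c)\bmod g$. Cut the sequence $0,\dots,N-1$ into \emph{runs} after each $t$ with $\sigma_t=g-1$; there are $N/g$ such $t$. The number $t-\sigma_t$ is constant on each run. For each run draw a uniform row and a uniform subset of it of size $\theta_{t-\sigma_t}$, and let $A_t$ be this set for all $t$ in the run. Independently, for each $t$ draw a uniform key $J_t$ with $J_t\setminus S=I$ and $h(J_t)=\sigma_t$. Put $y_t=\one_{J_t}+e_{A_t}$ and $z_t=\theta_ty_t$. Then $E(s(z_t))=f(t,\sigma_t)$.

All the keys $J_t$ agree outside $S$, and $q$ vanishes on $S$. So $(y_t-y_{t+1})q(z_t)$ equals $0$ if $t$ and $t+1$ lie in the same run, and is at most $1$ if they lie in different runs. For $t=N-1$ it is at most $w+1$. By Lemma \ref{l:chain} and $N/g=Dw$,
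\[\sum_tp_tf(t,\sigma_t)\leq\theta_0\Big(\frac Ng+w+1\Big)\leq\Big(1+\frac2D\Big)\frac{\theta_0N}g.\]
Substitute this in Eq.~\ref{e:shift}, and note that $(1+\frac1D)(1+\frac2D)+\frac8D\leq1+\frac{12}D$. \qed

\begin{lemm}\label{l:keyposted}
$PREV(\F)\leq(1+17/D)\,U$.
\end{lemm}
\noindent\textbf{Proof.} Take any posted-menu mechanism and normalize all of its offers, so that inactive bidders pay nothing. Call a bidder \emph{early} if fewer than $\rho k_0$ items have been allocated when he arrives, and \emph{late} otherwise. His valuation is independent of the history, and hence of the offer he faces. By Lemma \ref{l:late}, the late bidders pay at most $(1+12/D)U$ in expectation.

The early bidders other than the last one receive fewer than $\rho k_0$ items in total, and a lot has at most $\kappa$ items. So the early bidders receive at most $\rho k_0+\kappa\leq2\rho k_0$ items from their own lots. By Lemma \ref{l:early}, their expected payments total at most
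\[\nu\theta_0w+2(D+1)e^D\rho k_0\leq U/D+4U/D.\]
This proves the lemma. \qed

\vskip 6pt
Finally, $\ln k_0=2(g+N)\ln(D+1)$ and $N=D^{11}\lceil e^D\rceil$, so $\ln\ln k_0=D+O(\ln D)$. The largest $D$ with $k_0\leq m$ therefore satisfies $D=(1-o(1))\ln\ln m$. Lemmas \ref{l:keybg} and \ref{l:keyposted} now give Theorem \ref{t:posted}(b). \qed

\section*{Appendix}

\noindent\textbf{Note 1: Proof of Lemma \ref{l:hash}}

Choose the values $h(J)$ independently and uniformly. Fix $S$, $I$ and a value $\sigma$. Since $2\leq w-|I|\leq|S|-2$, the number of keys $J$ with $J\setminus S=I$ is
\[\binom{|S|}{w-|I|}\geq\binom{|S|}2\geq\frac{\rho^2k_0^2}4.\]
By Hoeffding's inequality, the frequency of $\sigma$ among these keys differs from $1/g$ by more than $1/(Dg)=D^{-3}$ with probability at most
\[2\exp\Big(-\frac{\rho^2k_0^2}{2D^6}\Big)\leq2e^{-2k_0}.\]
There are at most $g\,3^{k_0}$ triples $(S,I,\sigma)$, and $2g\,3^{k_0}e^{-2k_0}<1$. So some $h$ works for all of them. \qed

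\vskip 10pt
\noindent\textbf{Note 2: Online Bayesian Mechanisms}

This is Alaei's rounding \cite{Alaei} for one copy of each item. Take a BIR-BIC mechanism, with one-bidder averages $(\bar q_i,\bar s_i)$ as in Section 4. We define an online mechanism inductively. Let $\gamma_i^j$ be the probability, over the earlier valuations and coins, that item $j$ is unsold when bidder $i$ arrives. Charge him $\bar s_i(x_i)/2$, and give him each unsold item $j$ with probability $\bar q_i^j(x_i)/(2\gamma_i^j)$. By induction,
\[\gamma_i^j=1-\frac12\sum_{i'<i}E\big(\bar q_{i'}^j(X_{i'})\big)\geq\frac12,\]
so these probabilities are at most $1$. Averaged over the other bidders, bidder $i$ faces the mechanism $(\bar q_i/2,\bar s_i/2)$. The online mechanism is therefore BIR-BIC and earns half of the original revenue. \qed

\end{document}
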